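# When is it safe to be fair? A study of guaranteed improvements under label and selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biased dataset is usually compatible with many fair worlds, and a correction that suits one of them may do damage in another. We ask when a single model beats the uncorrected Bayes model in *all* of them. We work in the Fair World Framework of Favier et al., with any number of groups whose weights are given. Suppose we know only that the fair world satisfies statistical parity or "We're All Equal", and that the data went through label bias, selection bias, or both. We prove that a group-wise recalibration lowers the log loss by a positive margin in every compatible world, with exactly two exceptions. The first is that the observed base rates are all equal. The second is that the groups have proportional odds and their observed base rates are an *operator monotone* function of their fair odds. In both exceptions every change to the model is harmful in some fair world, although in the second the bias can be large and exactly known. The same holds for the Brier score and other proper losses. For selection bias we also find the correction with the best guarantee, and we show that for continuous scores operator monotonicity governs accuracy too.

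## 1 Introduction

Criminal justice records show how a dataset can misdescribe a population. Risk assessment tools are meant to predict a new offence but are trained on new arrests, and the chance that an offence ends in an arrest may differ between groups [2]. This is *label bias*. Police records, in turn, contain only the people who were stopped, and the decision to stop someone may depend on race [3]. This is *selection bias*. The same records can suffer from both, to a degree that nobody knows.

Favier, Calders, Pinxteren and Meyer [1] study these two processes in their *Fair World Framework*. The data are a distorted image of a world that satisfies a fairness criterion, either statistical parity or "We're All Equal" (WAE), and a model is judged by its performance in that world. For each combination of criterion and bias they describe the fair worlds that could have produced the data. They point out that there are many such worlds, so that the right correction cannot be read off the data. They also warn that an intervention chosen without regard to the type of bias can do harm.

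A practitioner, however, may be content with a correction that is certain to be better than none. This leads to the question of this paper: *for which datasets is there a single model that beats the uncorrected model in every compatible fair world?* Our contributions are the following.

1. We answer the question for a class of proper losses that includes log loss and the Brier score. We do so for each of the four combinations of [1], and also when neither the worldview nor the type of bias is known and both biases may be present (Corollary 6.2). Whenever any model is a guaranteed improvement, so is a rescaling of the logits with one common slope and one intercept per group (Theorem 5.3).
2. Under WAE and selection bias, no guaranteed improvement exists exactly when the observed base rates are an operator monotone function of the fair odds. This can be checked on two explicit matrices (Theorem 6.3). It cannot be checked on subfamilies of the groups (Theorem 6.5).
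3. We find the correction with the best guarantee under selection bias. For two groups and WAE, it removes the bias if the bias widened the gap between the groups, does nothing if the bias narrowed the gap, and reweighs to statistical parity if the bias reversed it (Corollary 6.1).
4. We give the corresponding criterion for accuracy, in closed form for the four combinations and for statistical parity under both biases (Section 6.5).

These results separate two problems that are easily confused. A safe correction often exists although the bias is unknown, and it sometimes fails to exist although the difference in treatment between the groups is known exactly.

## 2 Related Work

### 2.1 Recovering from biased data.

Wick et al. [4] found in simulations that fairness interventions can raise accuracy on unbiased data. Blum and Stangl [5] gave conditions under which an equal opportunity constraint recovers the optimal classifier. Sharma and Deshpande [6] proved these conditions necessary and extended them, using the fact that the biases act on the regression function by linear fractional maps. Our Theorem 5.1 is a matrix form of that fact, close to the mutual contamination model of Scott et al. [7]. Maity et al. [8] characterize recovery by a fairness constraint under subpopulation shift.

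Each of these results concerns a prescribed intervention, and its conditions involve the true distribution or the true bias parameters. Our conditions involve only the observed distribution, and our negative results apply to every possible intervention.

### 2.2 Guaranteed improvements.

That a rule is either optimal for some mixture of worlds or beaten in all of them is a classical principle of decision theory. See [9] for proper losses and [10] for the associated minimax theory. Kouw and Loog [11] maximize the worst-case gain over a baseline in domain adaptation. Closest to our question is the work of Liu, Molinari and Velez [12], who give a criterion under which one algorithm improves on a status quo for every distribution of the missing labels.

In [12] the distribution of the features is known and the missing labels are unrestricted. Here the distribution of the features changes from world to world, and the fairness assumption ties the groups together in a non-convex way. Our contribution is to work out which datasets this leaves improvable, and by what.

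### 2.3 Mixtures of logistic curves.

It is well known that averaging over a random intercept attenuates an odds ratio [13], and the two-group case of our criterion has this form. Moment problems and Hankel matrices have been used to describe logistic mixtures in psychometrics [14] and in panel data [15], and we borrow that technique. To our knowledge, the link between such mixtures and the safety of fairness interventions is new.

## 3 Notation

As in [1], $P$ denotes a fair world and $P_D$ the distribution of the data.

- $X$ is a vector of attributes, $A\in\{1,\dots,m\}$ is the sensitive attribute, and $Y\in\{y_0,y_1\}$ is the label.
- $\mu_a$ is the law of $X$ given $A=a$ under $P_D$.
- $s=s(x,a)=P_D(y_1\mid x,a)$ is the *uncorrected model*. We write $s=\sigma(L)$, where $\sigma(v)=1/(1+e^{-v})$ and $L=\operatorname{logit}s$.
- $p_a=P_D(y_1\mid a)$ is the observed base rate, and $p=(p_1,\dots,p_m)$.

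We identify a distribution with its conditional laws given $A$, and we identify models that agree almost surely. Throughout, we assume that in each group $0<s<1$ almost surely and $s$ is not almost surely constant.

## 4 Fair World Framework

### 4.1 Statistical Parity and We're All Equal

Fix a subvector $S$ of $X$. A world is *fair* if $Y$ is independent of $A$ given $S$. Statistical parity is the case $S=\emptyset$, and WAE is the case $S=X$. Whenever we consider a worldview, we assume that under $P_D$ the laws of $S$ in the different groups have the same null sets. We write

$$\bar s_a(z)=P_D(y_1\mid S=z,a),\qquad o_a(z)=\frac{\bar s_a(z)}{1-\bar s_a(z)}.$$

### 4.2 Safe Models

A *model* is a measurable function $f(x,a)\in[0,1]$. Fix a loss $\ell(y,f)\in[0,\infty]$ that is finite for $0<f<1$ and strictly proper. The latter means that for every $\eta\in(0,1)$ the only minimizer of $\eta\,\ell(y_1,f)+(1-\eta)\,\ell(y_0,f)$ is $f=\eta$. We also require

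$$\frac{d}{dv}\,\ell(y_i,\sigma(v))=(\sigma(v)-i)\,\psi(v),\qquad i=0,1, \tag{1}$$

with $\psi$ positive, continuous and bounded. Log loss has $\psi=1$, and the Brier score has $\psi=2\sigma(1-\sigma)$.

Fix weights $w_a>0$, for instance the shares of the groups in a census. The risk and the *gain* of $f$ in the world $P$ are

$$R_P(f)=\sum_a w_a\,\mathbb E_P[\ell(Y,f(X,a))\mid A=a],\qquad \Gamma_P(f)=R_P(s)-R_P(f).$$

Given a nonempty set $\mathcal W$ of worlds, we say that:

- $f$ is *safe* if $\Gamma_P(f)\ge0$ for all $P\in\mathcal W$;
- $s$ is *unbeatable* if it is the only safe model;
- $s$ is *improvable* if $\inf_{P\in\mathcal W}\Gamma_P(f)>0$ for some model $f$.

We will see that one of the last two always holds, and that which one holds depends neither on $\ell$ nor on $w$.

## 5 Bias

### 5.1 Label Bias and Combined Bias

We use the two processes of [1]. Label bias flips the label $y_i$ in group $a$ with probability $e_{ia}$. We assume $e_{0a}+e_{1a}<1$, so that it does not reverse the meaning of the label. Selection bias keeps each point with a positive probability that depends only on its label and group. *Combined bias* is any finite sequence of such steps.

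We write $\mathcal W_{\rm lab}$, $\mathcal W_{\rm sel}$ and $\mathcal W_{\rm com}$ for the sets of fair worlds that yield $P_D$ under these three kinds of bias. Every statement about one of these sets presumes that it is nonempty, unless we say otherwise.

**Theorem 5.1.** *A distribution $P$ yields $P_D$ under combined bias if and only if $P(y_i,dx\mid a)=q_{ia}(s)\,\mu_a(dx)$, where*

$$q_{1a}(s)=u_{1a}s-b_{1a}(1-s),\qquad q_{0a}(s)=u_{0a}(1-s)-b_{0a}s, \tag{2}$$

*with $u_{ia},b_{ia}\ge0$ and $u_{0a}u_{1a}>b_{0a}b_{1a}$. Selection bias is the case where all $b_{ia}=0$, and label bias is the case where $q_{0a}+q_{1a}=1$ for all $a$. The coefficients are determined by $P$ and are bounded by a constant $C$ that depends only on $P_D$.*

*Proof.* Consider the column vector of measures $(P(y_0,dx\mid a),P(y_1,dx\mid a))$. Label bias multiplies it by a column-stochastic matrix of positive determinant. Selection bias multiplies it by a positive diagonal matrix. Combined bias therefore multiplies it by a nonnegative matrix of positive determinant.

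Conversely, every such matrix is a stochastic matrix times a positive diagonal one. The diagonal factor is realized by selection probabilities proportional to its entries. The inverses of nonnegative matrices of positive determinant are exactly the matrices

$$\begin{pmatrix}u_{0a}&-b_{0a}\\-b_{1a}&u_{1a}\end{pmatrix}$$

with coefficients as in the statement. This gives (2) and the two special cases.

Finally, $s$ and $1-s$ are linearly independent in $L^1(\mu_a)$, and each $q_{ia}(s)$ has norm at most $1$. Hence the coefficients are unique and bounded. ∎

We record two consequences. First, almost surely

$$0\le q_{1a}(s)\le Cs,\qquad 0\le q_{0a}(s)\le C(1-s), \tag{3}$$

so $R_P(s)\le CR_{P_D}(s)\le CR_{P_D}(1/2)<\infty$.

Second, since $q_{ia}$ is affine, $P(y_i,dz\mid a)=q_{ia}(\bar s_a(z))\,P_D(dz\mid a)$. These two densities do not vanish together, because the matrix above is invertible. So $P$ is fair if and only if, for all $a,a'$ and almost every $z$,

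$$q_{1a}(\bar s_a)\,q_{0a'}(\bar s_{a'})=q_{1a'}(\bar s_{a'})\,q_{0a}(\bar s_a). \tag{4}$$

### 5.2 Selection Bias

For $\pi\in[0,1]^m$, let $P_\pi$ be the data reweighed to have base rates $\pi$. It is given by (2) with

$$b_{ia}=0,\qquad u_{1a}=\frac{\pi_a}{p_a},\qquad u_{0a}=\frac{1-\pi_a}{1-p_a}.$$

The map $\pi\mapsto P_\pi$ is affine, and $P_p=P_D$. We say that the data have *proportional odds* if $o_a(z)=\alpha_a o(z)$ almost everywhere, for some function $o$ and constants $\alpha_a>0$. The next statement restates results of [1, Sections 6.2 and 6.4] for a general $S$.

**Theorem 5.2.** *The set $\mathcal W_{\rm sel}$ is nonempty if and only if the data have proportional odds. In that case $\mathcal W_{\rm sel}=\{P_{\pi(\lambda)}:0<\lambda<\infty\}$, where*

$$\pi_a(\lambda)=\frac{\kappa_a}{\kappa_a+\lambda},\qquad \kappa_a=\frac{p_a}{(1-p_a)\,\alpha_a}.$$

*Proof.* By Theorem 5.1 the candidates are the $P_\pi$ with $\pi\in(0,1)^m$. The odds of $y_1$ given $(z,a)$ under $P_\pi$ are $\frac{\pi_a}{1-\pi_a}\frac{1-p_a}{p_a}o_a(z)$. They are independent of $a$ exactly when the $o_a$ are proportional and $\pi_a/(1-\pi_a)$ is proportional to $\kappa_a$. ∎

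We call the $\kappa_a$ the *fair odds*. They are computed from $P_D$, up to a common factor. We set $\pi(0)=\mathbf 1$ and $\pi(\infty)=\mathbf 0$, and define the compact convex set

$$M=\operatorname{conv}\{\pi(\lambda):0\le\lambda\le\infty\}.$$

### 5.3 A Criterion for Safe Correction

The next theorem shows that only worlds without label bias, and limits of worlds whose coefficients $b_{ia}$ tend to zero, can prevent an improvement. The reason is that label bias always makes $s$ underconfident. A suitably centred sharpening of $s$ therefore helps to first order in every world with label bias, and is neutral to first order in the others.

**Theorem 5.3.** *Let $\mathcal W$ be any nonempty set of distributions that yield $P_D$ under combined bias. Let $\overline{\mathcal W}$ be its closure in the space of coefficients, and let*

$$B=\{\pi\in[0,1]^m:P_\pi\in\overline{\mathcal W}\}.$$

*If $p\in\operatorname{conv}B$, then $s$ is unbeatable. Otherwise $s$ is improvable by a model of the form*

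$$f_\varepsilon=\sigma\big((1+\varepsilon)L+\varepsilon\beta_a\big),\qquad \varepsilon>0. \tag{5}$$

*Proof.* The set $\overline{\mathcal W}$ is compact, and its elements are distributions that satisfy (3). Those with all $b_{ia}=0$ are the $P_\pi$ with $\pi\in B$. In particular $B$ is compact.

*The case $p\in\operatorname{conv}B$.* Let $f$ be safe. If $P_n\in\mathcal W$ and $P_n\to P$, the densities (2) converge pointwise. Fatou's lemma, together with dominated convergence based on (3), gives

$$R_P(f)\le\liminf R_{P_n}(f)\le\lim R_{P_n}(s)=R_P(s).$$

So $R_{P_\pi}(f)\le R_{P_\pi}(s)$ for all $\pi\in B$. Taking a convex combination gives $R_{P_D}(f)\le R_{P_D}(s)$. Since the loss is strictly proper, $f=s$.

*The case $p\notin\operatorname{conv}B$.* By separation there is $v\in\mathbb R^m$ such that

$$\sum_a v_a\frac{\pi_a-p_a}{p_a(1-p_a)}>0\quad\text{for all }\pi\in B. \tag{6}$$

If $B$ is empty we take $v=0$. Let $d\nu_a=s(1-s)\psi(L)\,d\mu_a$, let $n_a$ be its total mass, and let $\bar L_a=n_a^{-1}\int L\,d\nu_a$. This mean is finite because $s(1-s)|L|$ is bounded. For $P\in\overline{\mathcal W}$ put

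$$r_a(L)=\frac{q_{1a}(s)}{s}-\frac{q_{0a}(s)}{1-s}=u_{1a}-u_{0a}+b_{0a}e^{L}-b_{1a}e^{-L},$$

$$N(P)=\sum_a w_a\int (L-\bar L_a)\,r_a(L)\,d\nu_a,\qquad V(P)=\sum_a\frac{v_a}{n_a}\int r_a(L)\,d\nu_a.$$

By (3), $|r_a(L)|\le C$ almost surely. Hence $N$ and $V$ are continuous on $\overline{\mathcal W}$.

The function $r_a$ is constant if $b_{0a}=b_{1a}=0$, and strictly increasing otherwise. The $a$-th integral in $N$ equals $\int(L-\bar L_a)(r_a(L)-r_a(\bar L_a))\,d\nu_a$, and $L$ is not constant. Therefore $N(P)\ge0$, with equality only if $P=P_\pi$ for some $\pi\in B$. In that case $r_a=(\pi_a-p_a)/(p_a(1-p_a))$, so $V(P)>0$ by (6).

It follows that $N$ is bounded away from zero on the compact set $\{V\le0\}$. For a small $\tau>0$, the function $N+\tau V$ is then positive on all of $\overline{\mathcal W}$. Let $\gamma>0$ be its minimum, and set

$$\beta_a=-\bar L_a+\frac{\tau v_a}{w_an_a},\qquad L_t=L+t(L+\beta_a),\qquad f_t=\sigma(L_t).$$

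For $0\le t\le1$ we have

$$s(1-f_t)\le e^{|\beta_a|-|L|},\qquad (1-s)f_t\le e^{|\beta_a|-|L|}. \tag{7}$$

By (1), $\Gamma_P(f_\varepsilon)=\int_0^\varepsilon D_P(t)\,dt$ for $\varepsilon\le1$, where

$$D_P(t)=\sum_a w_a\int\big[(1-f_t)q_{1a}(s)-f_tq_{0a}(s)\big]\,\psi(L_t)\,(L+\beta_a)\,d\mu_a.$$

Exchanging the integrals is allowed because (3) and (7) make the integrand bounded. We have $D_P(0)=N(P)+\tau V(P)\ge\gamma$. Moreover, by (3), $|D_P(t)-D_P(0)|$ is at most

$$C\sum_a w_a\int|L+\beta_a|\Big(s\,\big|(1-f_t)\psi(L_t)-(1-s)\psi(L)\big|+(1-s)\,\big|f_t\psi(L_t)-s\psi(L)\big|\Big)d\mu_a.$$

This bound does not involve $P$. It tends to $0$ with $t$, by (7) and bounded convergence. So for small $\varepsilon$ we have $\Gamma_P(f_\varepsilon)\ge\varepsilon\gamma/2$ for all $P\in\mathcal W$. ∎

The model (5) is a Platt rescaling [16] of $s$, with a slope shared by all groups.

## 6 Worldview and Bias Combinations

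We now determine $B$ for each combination. Sections 6.2 to 6.4 are named after WAE, but their theorems hold for every $S$ unless WAE is mentioned in the statement.

### 6.1 Statistical Parity and Any Bias

**Theorem 6.1.** *Assume statistical parity, with label, selection or combined bias. If the $p_a$ are all equal, then $s$ is unbeatable. Otherwise $s$ is improvable.*

*Proof.* Base rates are continuous in the coefficients, so $B$ lies on the diagonal of $[0,1]^m$. If $p$ is off the diagonal, then $p\notin\operatorname{conv}B$. If $p$ is on it, then $P_D$ is itself a compatible fair world and $p\in B$. Theorem 5.3 concludes the proof. ∎

### 6.2 WAE and Label Bias

**Theorem 6.2.** *Assume label bias. If $P_D$ is fair, then $s$ is unbeatable. Otherwise $s$ is improvable by $\sigma(L+\varepsilon(L-\bar L_a))$, for all small $\varepsilon>0$.*

*Proof.* The conditions $q_{0a}+q_{1a}=1$ and (4) pass to limits. For $P_\pi$ the first forces $u_{0a}=u_{1a}=1$, that is, $\pi=p$. The second then says that $P_D$ is fair. So $B=\{p\}$ if $P_D$ is fair, and $B=\emptyset$ otherwise. In the latter case the proof of Theorem 5.3 applies with $v=0$. ∎

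Here the existence of an improvement could also be obtained from the projection argument of [9], since the worlds form a convex set and share the law of $X$. Both properties fail in the next combination.

### 6.3 WAE and Selection Bias

A function $\varphi$ on $(0,\infty)$ is *operator monotone* if $0\prec U\preceq V$ implies $\varphi(U)\preceq\varphi(V)$ for Hermitian matrices of every size. We use two classical facts.

- **Löwner's theorem** [17, Chapters 6 and 12]. A function $\varphi:(0,\infty)\to[0,\infty)$ is operator monotone if and only if
 $$\varphi(t)=c_0+c_1t+\int_{(0,\infty)}\frac{t}{t+\lambda}\,d\rho(\lambda),$$
 where $c_0,c_1\ge0$ and $\rho$ is a positive measure with $\int(1+\lambda)^{-1}d\rho<\infty$.
- **Positive polynomials** [18, Chapter 3]. A polynomial of degree at most $n$ is nonnegative on $[0,\infty)$ if and only if it is a sum of terms of the forms $F(\lambda)^2$ and $\lambda F(\lambda)^2$, with $F$ a real polynomial and each term of degree at most $n$.

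Number the groups so that $\kappa_1,\dots,\kappa_n$ are the distinct fair odds, and define

$$h_j=\mathbb 1\{j=n\}+\sum_{a=1}^n\frac{p_a}{\kappa_a}\cdot\frac{(-\kappa_a)^j}{\prod_{a'\le n,\ a'\ne a}(\kappa_{a'}-\kappa_a)},\qquad j=0,\dots,n.$$

**Theorem 6.3.** *Assume selection bias. The following are equivalent, and if they fail then $s$ is improvable.*

1. *$s$ is unbeatable.*
2. *$p\in M$.*
3. *There is an operator monotone $\varphi:(0,\infty)\to[0,1]$ with $\varphi(\kappa_a)=p_a$ for all $a$.*
4. *Groups with equal $\kappa_a$ have equal $p_a$, and the matrices $(h_{i+j})_{0\le i,j\le\lfloor n/2\rfloor}$ and $(h_{i+j+1})_{0\le i,j\le\lfloor (n-1)/2\rfloor}$ are positive semidefinite.*

*Proof.* By Theorem 5.2, $B=\{\pi(\lambda):0\le\lambda\le\infty\}$. Theorem 5.3 gives the equivalence of 1 and 2, and improvability when they fail.

A function in Löwner's theorem is bounded by $1$ exactly when $c_1=0$ and $c_0+\rho((0,\infty))\le1$. Placing mass $c_0$ at $\lambda=0$ and the remaining mass at $\lambda=\infty$, we see that the functions in 3 are the averages of $t/(t+\lambda)$ over probability measures on $[0,\infty]$. Thus 2 and 3 are equivalent.

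Every point of $M$ has equal coordinates for groups with equal fair odds. To compare 2 and 4 we may therefore assume $n=m$. By partial fractions, the identity

$$v_0+\sum_a v_a\pi_a(\lambda)=\frac{Q(\lambda)}{\prod_a(\kappa_a+\lambda)} \tag{8}$$

defines a linear bijection between the pairs $(v_0,v)$ and the polynomials $Q$ of degree at most $n$. The affine function $v_0+v\cdot\pi$ is nonnegative on $M$ exactly when $Q\ge0$ on $[0,\infty)$.

Put $\Lambda(Q)=v_0+v\cdot p$. By separation, $p\in M$ if and only if $\Lambda(Q)\ge0$ for all such $Q$. The partial fraction expansion of $\lambda^j/\prod_a(\kappa_a+\lambda)$ gives $\Lambda(\lambda^j)=h_j$. So $\Lambda(F^2)$ and $\Lambda(\lambda F^2)$ are the quadratic forms of the two matrices in the coefficients of $F$. The description of positive polynomials now shows that 2 and 4 are equivalent. ∎

Fair data correspond to $\varphi(t)=t/(t+\lambda)$. The theorem shows that many unfair datasets are just as impossible to correct safely.

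We next look for the best guarantee. For $\pi\in(0,1)^m$, the Bayes model of the reweighed data $P_\pi$ is

$$f^\pi=\sigma(L+\operatorname{logit}\pi_a-\operatorname{logit}p_a).$$

The following is a saddle-point argument of the kind used in [10].

**Theorem 6.4.** *Assume selection bias. The function $G(\pi)=\Gamma_{P_\pi}(f^\pi)$ attains its minimum over $M\cap(0,1)^m$ at some $\pi^*$. The model $f^{\pi^*}$ is the unique maximizer of $\inf_{P\in\mathcal W_{\rm sel}}\Gamma_P(f)$, and its guaranteed gain is $G(\pi^*)$.*

*Proof.* A model with infinite risk under $P_D$ has gain $-\infty$ in every world of $\mathcal W_{\rm sel}$, so we discard such models. For the others, $\Gamma_\pi(f):=\Gamma_{P_\pi}(f)$ is finite and affine in $\pi\in[0,1]^m$, and the guaranteed gain is $\min_{\pi\in M}\Gamma_\pi(f)$.

Extend $G$ to the closed cube by $G(\pi)=\sup_f\Gamma_\pi(f)$. This function is finite, convex and lower semicontinuous, so it has a minimizer $\pi^*$ on $M$. It is a sum of convex functions $G_a(\pi_a)\ge0$, and the only zero of $G_a$ in $(0,1)$ is $p_a$. Hence $G(t\mathbf 1)<G(\mathbf 0)$ and $G((1-t)\mathbf 1)<G(\mathbf 1)$ for small $t>0$. Since $M$ contains the diagonal, $\pi^*$ is neither $\mathbf 0$ nor $\mathbf 1$. All other points of $M$ lie in the open cube.

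Let $\pi\in M$ and $\pi^t=(1-t)\pi^*+t\pi$, with $0<t<1$. Then

$$\Gamma_{\pi^t}(f^{\pi^t})=G(\pi^t)\ge G(\pi^*)\ge\Gamma_{\pi^*}(f^{\pi^t}).$$

The gain of $f^{\pi^t}$ is affine along the segment from $\pi^*$ to $\pi$, so it is nondecreasing there, and $\Gamma_\pi(f^{\pi^t})\ge G(\pi^*)$. By (1) the loss is Lipschitz in the logit. Letting $t\to0$ therefore gives $\Gamma_\pi(f^{\pi^*})\ge G(\pi^*)$, with equality at $\pi=\pi^*$. Every other model has $\Gamma_{\pi^*}(f)<G(\pi^*)$, because the loss is strictly proper. ∎

For two groups the answer takes a simple form. Write $\operatorname{OR}(\pi)=\frac{\pi_2(1-\pi_1)}{\pi_1(1-\pi_2)}$.

**Corollary 6.1.** *Let $m=2$, and number the groups so that $\theta=\kappa_2/\kappa_1\ge1$. Under selection bias, $s$ is unbeatable if and only if $1\le\operatorname{OR}(p)\le\theta$. In all cases, $\operatorname{OR}(\pi^*)$ is the point of $[1,\theta]$ nearest to $\operatorname{OR}(p)$.*

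*Proof.* The curve $\pi(\lambda)$ is the graph of the concave function $\pi_2=\theta\pi_1/(1+(\theta-1)\pi_1)$. So $M$ is the region between this graph and the diagonal. Inside the open square this region is $\{1\le\operatorname{OR}\le\theta\}$.

If $p\in M$, then $\pi^*=p$. Otherwise $G(\pi^*)>0=G(p)$, so by convexity the half-open segment $(\pi^*,p]$ misses $M$. By continuity, $\operatorname{OR}$ stays on one side of $[1,\theta]$ along this segment, and $\operatorname{OR}(\pi^*)$ is the endpoint on that side. ∎

Under WAE the model $f^\pi$ ignores the sensitive attribute exactly when $\operatorname{OR}(\pi)=\theta$, while $\operatorname{OR}(\pi)=1$ means reweighing to statistical parity. This gives the three cases announced in the introduction.

**Example 6.1.** Assume WAE and selection bias, and consider the toy datasets $D_k$ with the following counts.

| Group | Degree | $y_1$ | $y_0$ |
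|---|---|---|---|
| 1 | bachelor | $k$ | 9 |
| 1 | doctorate | $k$ | 1 |
| 2 | bachelor | 1 | 3 |
| 2 | doctorate | 9 | 3 |

The odds are proportional, with $\alpha_1=k/3$ and $\alpha_2=1$. We find $\kappa=(3/5,5/3)$, $\theta=25/9$ and $\operatorname{OR}(p)=25/(3k)$.

In $D_1$ we have $\operatorname{OR}(p)>\theta$. The best correction is the Bayes model of one of the fair worlds.

In $D_6$ the odds of the favorable label are twice as high in group 1 as in group 2 at each degree, and this is certainly due to bias. Yet $\operatorname{OR}(p)=25/18\in[1,\theta]$, so every change to $s$ is harmful in some fair world.

In $D_9$ we have $\operatorname{OR}(p)=25/27<1$. The best correction reweighs to statistical parity, although no compatible fair world satisfies it. In fact, for the Brier score and $w=(1/2,1/2)$, no model that ignores the group is safe. To see this, take $\pi=(5/8,5/8)\in M$. The values of $f^\pi$ are $(25/52,\,25/28)$ in group 1 and $(1/4,\,3/4)$ in group 2. The model $s$ is within $1/52$ of $f^\pi$, so its excess risk under $P_\pi$ is below $0.0004$. Bachelors make up at least a quarter of each group under $P_\pi$, so a model that ignores the group has excess risk at least $\frac1{16}(25/52-1/4)^2>0.003$. Its gain is thus negative at a point of $M$, and hence in some fair world.

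With more groups, it is not enough to compare them in pairs, or indeed in any proper subfamilies.

**Theorem 6.5.** *For every $m\ge3$ there is a dataset, obtained from a WAE world by selection bias, for which $s$ is improvable under selection bias but is unbeatable on every proper subfamily of the groups. The selection probabilities can be taken arbitrarily close to $1$.*

*Proof.* Let $X$ have density $ax^{a-1}$ on $(0,1)$ in group $a$, and let $P(y_1\mid x,a)=x$. This world satisfies WAE. Its base rates are $\pi(1)$, with $\kappa_a=a$. Put $r=\lfloor m/2\rfloor$ and

$$Q(\lambda)=\lambda^{m-2r}\prod_{i=1}^r(\lambda-i)^2.$$

Let $p^\circ$ be an average of $\pi(\lambda)$ over the zeros of $Q$, with positive weight on each zero and nearly all the weight on $\lambda=1$. Let $(v_0,v)$ correspond to $Q$ in (8). Then $v\ne0$, and $v_0+v\cdot\pi$ is nonnegative on $M$ and vanishes at $p^\circ$. Hence $p=p^\circ-tv\notin M$ for all $t>0$.

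Let $I$ be a proper subfamily, and let $M_I$ be the projection of $M$ to its coordinates. Suppose that the projection of $p^\circ$ is not interior to $M_I$. A supporting hyperplane then gives, by (8) for the groups in $I$, a nonzero polynomial of degree less than $m$ that is nonnegative on $[0,\infty)$ and vanishes at every zero of $Q$. Its positive zeros have even multiplicity, so it is divisible by $Q$. This is impossible, as $Q$ has degree $m$.

So for small $t$ every proper projection of $p$ lies in the corresponding $M_I$. Selection probabilities with ratio $p_a/(a(1-p_a))$ between $y_1$ and $y_0$ produce the base rates $p$, and these ratios are as close to $1$ as we wish. Theorem 6.3 concludes the proof. ∎

**Example 6.2.** Let $\kappa=(1/4,1,4)$ and $p=(0.30,0.35,0.65)$. The three observed odds ratios are about $1.26$, $3.45$ and $4.33$, against fair ratios $4$, $4$ and $16$. So $s$ is unbeatable on each pair. However, the successive slopes between the points $(\kappa_a,p_a)$ are $1/15$ and $1/10$, while every function in Löwner's theorem is concave. So $s$ is improvable on the three groups together.

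### 6.4 WAE and Combined Bias

Allowing both biases enlarges the set of worlds, so one would expect it to make improvement harder. The next theorem shows that, outside one degenerate case, it creates no new obstruction.

**Theorem 6.6.** *Assume combined bias, and exclude the case in which the $p_a$ are all equal and $o_1$ takes exactly two values up to null sets. If the data have proportional odds and $p\in M$, then $s$ is unbeatable. Otherwise $s$ is improvable.*

*Proof.* Condition (4) passes to limits. For $\pi\in B$ it reads

$$\frac{\pi_a(1-\pi_{a'})}{p_a(1-p_{a'})}\,o_a(z)=\frac{\pi_{a'}(1-\pi_a)}{p_{a'}(1-p_a)}\,o_{a'}(z).$$

If one coordinate of $\pi$ is $0$, then all are, and likewise for $1$. Otherwise $P_\pi\in\mathcal W_{\rm sel}$. By Theorem 5.2,

$$\operatorname{conv}B=M\ \text{ if the odds are proportional},\qquad B\subseteq\{\mathbf 0,\mathbf 1\}\ \text{ if they are not}. \tag{9}$$

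By Theorem 5.3, it remains to rule out $p\in\operatorname{conv}B$ when the odds are not proportional. This would require that the $p_a$ are all equal and $B=\{\mathbf 0,\mathbf 1\}$, so suppose both.

For $P\in\mathcal W_{\rm com}$, the map

$$\Phi_a(t)=\frac{u_{1a}t-b_{1a}}{u_{0a}-b_{0a}t}$$

is a bijection of the projective line. Condition (4) says that $o_a=H_a(o_1)$ almost everywhere, with $H_a=\Phi_a^{-1}\circ\Phi_1$. If $o_1$ were constant, all the $o_a$ would be constant and hence proportional. So by hypothesis $o_1$ is not concentrated on two values. Distinct Möbius maps agree in at most two points, so $H_a$ is the same for all $P\in\mathcal W_{\rm com}$.

Now $H_a$ sends the zero of $\Phi_1$ to the zero $b_{1a}/u_{1a}$ of $\Phi_a$. Along a sequence of worlds converging to $P_{\mathbf 1}$ these zeros tend to $0$, so $H_a(0)=0$. Likewise $H_a$ sends the pole of $\Phi_1$ to the pole $u_{0a}/b_{0a}$ of $\Phi_a$, and a sequence converging to $P_{\mathbf 0}$ gives $H_a(\infty)=\infty$. Hence $H_a(t)=\alpha_at$ and the odds are proportional, a contradiction. ∎

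We can now drop the knowledge of the worldview as well. No case needs to be excluded here.

**Corollary 6.2.** *Let $\mathcal W$ consist of all worlds that satisfy statistical parity or WAE and yield $P_D$ under combined bias. Then $s$ is unbeatable if and only if one of the following holds:*

- *the $p_a$ are all equal;*
- *the data have proportional odds for $S=X$, and $p_a=\varphi(\kappa_a)$ for an operator monotone $\varphi:(0,\infty)\to[0,1]$.*

*In every other case, a single model of the form (5) beats $s$ by a positive margin in all of $\mathcal W$.*

*Proof.* The set $B$ of a union of two families is the union of their sets $B$. Statistical parity contributes the whole diagonal, by Theorem 5.2 and the proof of Theorem 6.1. The contribution of WAE is given by (9), whose proof did not use the exclusion, and which also holds if no WAE world is compatible with the data.

Since $M$ contains the diagonal, $\operatorname{conv}B$ is $M$ if the odds are proportional and is the diagonal otherwise. Theorems 5.3 and 6.3 conclude the proof. ∎

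### 6.5 Accuracy

Fix $c\in(0,1)$. Let a false positive cost $c$ and a false negative cost $1-c$, so that $c=1/2$ corresponds to accuracy. A classifier $h(x,a)\in[0,1]$ gives the probability of predicting $y_1$. Its gain over the uncorrected classifier $h_c=\mathbb 1\{s>c\}$ is

$$\Gamma^c_P(h)=\sum_a w_a\int(h-h_c)\,g^c_a(s)\,d\mu_a,\qquad g_a^c=(1-c)\,q_{1a}-c\,q_{0a}.$$

We call $h_c$ unbeatable if it is the only classifier with nonnegative gain in all of $\mathcal W$. Let $d^c(P)=(g^c_a(c))_{a}\in\mathbb R^m$. In this section we assume that in each group $s$ has a continuous positive density near $c$.

**Theorem 6.7.** *Let $\mathcal W$ be as in Theorem 5.3. If $0\in\operatorname{conv}\{d^c(P):P\in\overline{\mathcal W}\}$, then $h_c$ is unbeatable. Otherwise there is a single model $f$ such that:*

- *$\inf_{P\in\mathcal W}\Gamma^c_P(\mathbb 1\{f>c\})>0$;*
- *$\Gamma^{c'}_P(\mathbb 1\{f>c'\})\ge0$ for all $P\in\mathcal W$ and all $c'\in(0,1)$;*
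- *$\inf_{P\in\mathcal W}\Gamma_P(f)>0$ for every loss of Section 4.2.*

*Proof.* Each $g^c_a$ is affine, with positive slope $(1-c)(u_{1a}+b_{1a})+c(u_{0a}+b_{0a})$. If $0$ is in the convex hull, then for some mixture of elements of $\overline{\mathcal W}$ every $g^c_a(s)$ is a positive multiple of $s-c$. In this mixture every $h\ne h_c$ has negative gain. The gain is linear in the coefficients, so it is also negative in some world of $\mathcal W$.

Otherwise there are $v$ and $\gamma>0$ with $v\cdot d^c(P)\ge2\gamma$ on $\overline{\mathcal W}$. As the coefficients are bounded, there is an open interval $J\ni c$ such that $v\cdot d^{c'}(P)\ge\gamma$ for all $c'\in J$ and all $P$. We take $J$ so small that the densities of $s$ are continuous and bounded away from zero on it.

Let $F_a$ be the distribution function of $s$ in group $a$. Let $\chi\ge0$ be smooth, with compact support in $J$ and $\chi(c)>0$. Define $T_a(c')=c'$ outside $J$, and on $J$ by

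$$F_a(T_a(c'))=F_a(c')-\varepsilon\,\chi(c')\,v_a/w_a.$$

For small $\varepsilon$ the right side is strictly increasing on $J$ and equals $F_a$ near its ends. So $T_a$ is an increasing bijection of $(0,1)$, and $T_a(c')-c'=O(\varepsilon)$.

Let $f=T_a^{-1}(s)$, so that $f>c'$ exactly when $s>T_a(c')$. For small $\varepsilon$, uniformly in $P$ and $c'$,

$$\Gamma^{c'}_P(\mathbb 1\{f>c'\})=\sum_a w_a\int_{T_a(c')}^{c'}g^{c'}_a\,dF_a=\varepsilon\chi(c')\big(v\cdot d^{c'}(P)+O(\varepsilon)\big)\ge\frac{\varepsilon\gamma}{2}\chi(c').$$

This proves the first two claims. Integrating (1) gives Schervish's representation [19],

$$\Gamma_P(f)=\int_0^1\Gamma^{c'}_P(\mathbb 1\{f>c'\})\,\frac{\psi(\operatorname{logit}c')}{c'(1-c')}\,dc',$$

which proves the third. ∎

Let $s_a^-$ and $s_a^+$ be the essential infimum and supremum of $s$ in group $a$. Let $I_a$ be the closed interval whose endpoints, in either order, are

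$$\frac{p_a}{1-p_a}\qquad\text{and}\qquad\frac{c}{1-c}\cdot\frac{(s_a^+-c)(p_a-s_a^-)}{(s_a^+-p_a)(c-s_a^-)}.$$

**Corollary 6.3.** *The classifier $h_c$ is unbeatable:*

1. *under selection bias, for any $S$, if and only if the conditions of Theorem 6.3 hold;*
2. *under label bias, for any $S$, if and only if some compatible fair world has $c\,e_{1a}=(1-c)\,e_{0a}$ for all $a$;*
3. *under statistical parity and combined bias, if and only if $\bigcap_a I_a\ne\emptyset$.*

*Proof.* For 1, we have $d^c_a(P_\pi)=c(1-c)(\pi_a-p_a)/(p_a(1-p_a))$. So the criterion of Theorem 6.7 is $p\in M$.

For 2, label bias has $u_{0a}=1+b_{1a}$ and $u_{1a}=1+b_{0a}$. The determinant condition is then automatic, and (4) becomes the linear condition $q_{1a}(\bar s_a)=q_{1a'}(\bar s_{a'})$. So $\mathcal W_{\rm lab}$ is closed and convex, and the criterion asks for one world with $d^c(P)=0$. Inverting the flip matrix gives

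$$d^c_a(P)=\frac{c\,e_{1a}-(1-c)\,e_{0a}}{1-e_{0a}-e_{1a}}.$$

For 3, we describe each $q_{ia}$ by its zero and its integral. By Theorem 5.1 the compatible worlds are

$$q_{1a}(s)=t\,\frac{s-l_a}{p_a-l_a},\qquad q_{0a}(s)=(1-t)\,\frac{k_a-s}{k_a-p_a},$$

with $t\in(0,1)$, $l_a\in[0,s_a^-]$ and $k_a\in[s_a^+,1]$. The closure allows $t\in[0,1]$. The vectors $d^c(P)$ are therefore the convex combinations of a point of one box with a point of another, so they form a convex set. Since $s_a^-<c<s_a^+$, such a vector is zero exactly when $0<t<1$ and

$$\frac{t}{1-t}=\frac{c}{1-c}\cdot\frac{(k_a-c)(p_a-l_a)}{(k_a-p_a)(c-l_a)}\quad\text{for all }a.$$

Raising $l_a$ and lowering $k_a$ both move the right side in the direction of the sign of $p_a-c$. Its range is thus the interval between its values at $(l_a,k_a)=(0,1)$ and at $(s_a^-,s_a^+)$, which is $I_a$. ∎

In particular, suppose that $p_a<c<p_{a'}$ for two groups. Then $I_a$ extends downward from the odds of $p_a$ and $I_{a'}$ extends upward from the odds of $p_{a'}$, so the intervals are disjoint. Under statistical parity, one change of thresholds then lowers the cost whichever bias has occurred.

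## 7 Discussion

### 7.1 Significance and Limitations of the Results

The warning in [1], that the type of bias matters, concerns the recovery of the fair model and the use of standard constraints. If the aim is only to beat the uncorrected model, Corollary 6.2 shows that one correction usually serves all four combinations. Theorem 6.3 describes the exception, and the proof of Theorem 6.5 shows that the exceptional base rates form a set with nonempty interior whenever the fair odds are distinct. The results have the following limitations.

- **The weights must be known.** The guarantee concerns a weighted total, and a single group may lose. Under selection bias this cannot be avoided. A model that is safe for all $w$ is safe for each group separately. For each group $a$ some fair world has $\pi_a(\lambda)=p_a$, so such a model equals $s$. Small errors in $w$ are harmless, since the gain of (5) has a positive margin and its terms are bounded uniformly in $P$.
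- **The guarantee is about performance.** A safe model need not satisfy a fairness measure, and its gain may be small. We determine the largest guaranteed gain only for selection bias.
- **The distribution $P_D$ is taken as known**, as in [1]. We do not treat estimation error.
- **Two cases lack a closed form.** These are the case excluded from Theorem 6.6, and accuracy under combined bias with $S\ne\emptyset$. For them we have only the criteria of Theorems 5.3 and 6.7.

### 7.2 Bounded Selection Bias

One may object that the worlds with $\lambda$ near $0$ or $\infty$ require extreme selection. Suppose prior knowledge confines $\lambda$ to $[\lambda_0,\lambda_1]$, with $0<\lambda_0<\lambda_1<\infty$. Substituting $\lambda=(\lambda_0+\lambda_1t)/(1+t)$, with $t\in[0,\infty]$, gives

$$\frac{\pi_a(\lambda)-\pi_a(\lambda_1)}{\pi_a(\lambda_0)-\pi_a(\lambda_1)}=\frac{\kappa_a'}{\kappa_a'+t},\qquad \kappa'_a=\frac{\kappa_a+\lambda_0}{\kappa_a+\lambda_1}.$$

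Theorem 5.3 applies to any set of worlds. So Theorem 6.3 remains true with $\kappa_a'$ in place of $\kappa_a$ and with the same affine rescaling applied to $p_a$. The obstruction shrinks but keeps its form.

### 7.3 Reweighing

Under selection bias, a reweighed dataset $P_\pi$ with $\pi\in(0,1)^m$ has the same compatible worlds as $P_D$. Applying Theorem 6.3 to it shows that $f^\pi$ is unbeatable exactly when $\pi\in M$. Constant functions are operator monotone. So the Bayes model obtained after the reweighing of Kamiran and Calders [20], which equalizes the base rates, is unbeatable under selection bias for *every* worldview $S$.

This does not make reweighing safe. In the dataset $D_6$ of Example 6.1, the reweighed and the uncorrected model are both unbeatable, and each is worse than the other in some fair world.

## 8 Conclusion and Future Work

We have characterized the datasets on which a fairness assumption yields a guaranteed gain in the fair world. For proper losses, any detectable unfairness is enough under statistical parity and under label bias. Under WAE and selection bias it is not, and the obstruction is exactly operator monotonicity of the observed base rates in the fair odds. For data that show a disparity, this remains the only obstruction when neither the worldview nor the type of bias is known.

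Several questions remain open. We do not know the best guaranteed gain under combined bias in closed form, or how many samples are needed to obtain a fixed fraction of it. Theorem 5.3 also relies on the sign pattern of the inverse of a nonnegative $2\times2$ matrix, so labels with more than two values will need a different argument.
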